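# On the generic stability of the optimal set of infinite linear programs beyond the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programs in a Banach space with arbitrarily many inequality constraints. The constraint functionals are fixed and uniformly bounded, and the objective and the right-hand side range over the interior of the set of problems with finite value. If only the objective varies, generic well-posedness on all bounded feasible sets is equivalent to the Radon–Nikodým property. We show that varying the right-hand side as well removes this obstruction in every L-embedded space, hence in $L_1$, in spaces of measures and in preduals of von Neumann algebras. In these spaces the well-posed problems form a dense $G_\delta$ set, and the problems with a sharp solution are dense. A Banach lattice has these properties, for every constraint operator, if and only if it contains no isomorphic copy of $c_0$. Outside lattices, even weak sequential completeness is not sufficient.

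## 1. Introduction

We consider problems of the form

$$
(P)\qquad \inf\ c(x)\quad\text{s.t.}\quad a_t(x)\le b_t,\ \ \forall t\in T,
$$

where $x$ belongs to a real Banach space $X$, the index set $T\neq\emptyset$ is arbitrary, and $c,a_t\in X^*$. The right-hand side $b=(b_t)$ lies in a closed vector sublattice $Y$ of $\ell_\infty(T)$ that contains the constant function $\mathbf 1$. We assume that $Ax:=(a_t(x))_{t\in T}$ defines a bounded operator $A:X\to Y$, and call any such $A$ a *constraint operator*. The main cases are $Y=\ell_\infty(T)$ and, for compact $T$, $Y=C(T)$.

The operator $A$ is never perturbed. The parameter is $\pi=(c,b)\in\Pi:=X^*\times Y$, with the maximum norm. The feasible set, the optimal value and the set of $\eta$-optimal solutions are

$$
\mathcal F(b):=\{x:Ax\le b\},\qquad \vartheta(\pi):=\inf c(\mathcal F(b)),\qquad \mathcal S_\eta(\pi):=\{x\in\mathcal F(b):c(x)\le\vartheta(\pi)+\eta\}.
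$$

The optimal set is $\mathcal F^{opt}(\pi):=\mathcal S_0(\pi)$. We work in the open set

$$
\Pi^\circ:=\operatorname{int}\{\pi\in\Pi:\vartheta(\pi)\in\mathbb R\}.
$$

A problem $\pi\in\Pi^\circ$ is *well posed* if $\operatorname{diam}\mathcal S_\eta(\pi)\to0$ as $\eta\downarrow0$. It then has a unique solution, to which all minimizing sequences converge in norm. A point $\bar x\in\mathcal F(b)$ is a *sharp* (or strongly unique) solution if, for some $\tau>0$,

$$
c(x)\ge c(\bar x)+\tau\|x-\bar x\|,\qquad\forall x\in\mathcal F(b).
$$

Dinh, Goberna and López [4, Theorem 8] prove continuity of $\vartheta$ and upper semicontinuity of $\mathcal F^{opt}$ for much more general problems, under a compactness assumption on the sublevel sets. If $\dim X=\infty$, no problem in $\Pi^\circ$ meets that assumption, because $\mathcal S_\eta(\pi)$ has interior points for $\eta>0$. We ask whether a *typical* problem is nevertheless solvable and stable.

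**Definition 1.** $X$ has the *generic well-posedness property* (GWP) if, for every constraint operator on $X$, the well-posed problems form a dense $G_\delta$ subset of $\Pi^\circ$.

Our first objective is to prove GWP for a large class of spaces that may fail the Radon–Nikodým property (RNP). Theorem 3 gives it for all L-embedded spaces and all separable spaces that semi-embed into them. The model case is $L_1[0,1]$, whose unit ball has no extreme point.

Our second objective is an exact answer for Banach lattices. Theorem 4 shows that each of the following, required for every constraint operator, is equivalent to the absence of $c_0$: generic solvability, generic well-posedness, and density of the problems with a sharp solution.

### 1.1. Antecedents

Table 1 lists the closest generic results.

| Ref. | Space | Constraints | Perturbed data | Conclusion |
|---|---|---|---|---|
| [13], [1], [14] | RNP | a fixed bounded set | linear objective | generic well-posedness |
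| [6] | $\mathbb R^n$ | linear, bounded family | all coefficients | generic strong uniqueness |
| [9] | Banach | finitely many, convex | the functions themselves | generic well-posedness |
| [8] | Banach, with restrictions | finitely many, convex | $c$ and $b$ | $\sigma$-porous exceptional set |
| here | L-embedded, or a lattice without $c_0$ | linear, bounded family | $c$ and $b$ | generic well-posedness, dense sharpness |

*Table 1*

By the theorems of Phelps [13] and Bourgain [1], $X$ has the RNP exactly when a generic linear objective is well posed on every nonempty closed bounded convex set. Stegall [14] extended the positive part to nonlinear objectives, and [10] contains more recent necessary conditions.

The perturbation model closest to ours is that of Ioffe and Lucchetti [8]. No theorem of that kind can hold for general convex constraints in $L_1[0,1]$ (Example 1). Our results depend on moving the linear constraints independently of one another. For the stability and well-posedness of individual problems in $\mathbb R^n$, see [3].

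The proofs use several known ideas. The second half of Lemma 2 is a conical case of a theorem of Lin, Lin and Troyanski [11]. The repeated use of the L-decomposition in Theorem 2 is in the spirit of Godefroy's proof that L-embedded spaces are weakly sequentially complete [7, Chapter IV]. The covering argument in Theorem 3 is modelled on the transfer of the RNP through semi-embeddings by Bourgain and Rosenthal [2].

### 1.2. Organization

§2 collects the facts we need about Banach spaces. §3 describes $\Pi^\circ$ and the stability of well-posed problems. §4 reduces generic well-posedness to a property of the almost active constraints. §5 contains the main estimate, and §6 derives GWP from it. §7 treats Banach lattices, and §8 examines the hypotheses.

## 2. Preliminaries

The closed unit ball and the unit sphere of $X$ are denoted by $\mathbb B$ and $\mathbb S$. We use Kaplansky's theorem: a point in the weak closure of a subset of a Banach space lies in the weak closure of a countable part of that subset [5].

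A Banach space $Z$ is *L-embedded* if $Z^{**}=Z\oplus Z_s$ for a subspace $Z_s$ such that

$$
\|u+u_s\|=\|u\|+\|u_s\|,\qquad\forall u\in Z,\ u_s\in Z_s. \tag{2.1}
$$

All spaces $L_1(\mu)$, all preduals of von Neumann algebras and the quotient $L_1/H_0^1$ are L-embedded [7, Example IV.1.1]. Complex spaces are regarded as real ones.

A *semi-embedding* is an injective bounded operator that maps the closed unit ball onto a closed set.

For a Banach lattice the following are equivalent [12, Theorem 1.c.4]: it contains no isomorphic copy of $c_0$; it is weakly sequentially complete; its norm-bounded increasing sequences converge. Such a lattice is order continuous. The next fact is well known.

**Lemma 1.** *A separable Banach lattice $E$ that contains no copy of $c_0$ semi-embeds into some $L_1(\mu)$.*

*Proof.* The lattice $E$ is order continuous and has a weak unit. By [12, Theorem 1.b.14] it can be identified with an ideal of $L_1(\mu)$, for a probability $\mu$, with continuous inclusion. Suppose that $\|x_n\|_E\le1$ and $x_n\to x$ in $L_1(\mu)$. After passing to a subsequence, $x_n\to x$ almost everywhere. The functions $\inf_{k\ge n}|x_k|$ lie in the unit ball of $E$ and increase to $|x|$, so they converge in $E$. Hence $x\in E$ and $\|x\|_E\le1$. ∎

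Multiplying $A$ and $b$ by a positive constant changes none of the properties under study. In §§3–6 we therefore assume that $\|A\|\le1$.

## 3. The parameter space

Although genericity refers to $(c,b)$ alone, the resulting stability holds under all convex perturbations in the sense of [4]. Let $\pi'$ be the problem of minimizing $f'$ subject to $f'_t\le0$, $t\in T$, and $x\in C'$. Here the functions are lower semicontinuous and convex, and $C'$ is nonempty, closed and convex. We define $\vartheta(\pi')$ and $\mathcal S_\eta(\pi')$ as before, and put

$$
\delta_R(\pi,\pi'):=\sup_{\|x\|\le R,\ t\in T}\max\big\{|f'(x)-c(x)|,\ |f'_t(x)-a_t(x)+b_t|,\ \operatorname{dist}(x,C')\big\}.
$$

Convergence to $\pi$ in the metric of [4] means that $\delta_R\to0$ for every $R$. If $\pi'\in\Pi$ and $R\ge1$, then $\delta_R(\pi,\pi')\le R\|\pi-\pi'\|$.

The following estimate is a standard use of the Slater condition.

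**Proposition 1.** *A problem $\pi=(c,b)$ belongs to $\Pi^\circ$ if and only if $A\hat x\le b-\rho\mathbf 1$ for some $\hat x\in X$ and $\rho>0$, and all the sets $\{x\in\mathcal F(b):c(x)\le\lambda\}$ are bounded. In that case there are $R,\kappa,\delta_0>0$ such that every convex problem $\pi'$ with $\delta:=\delta_R(\pi,\pi')\le\delta_0$ satisfies*

$$
|\vartheta(\pi')-\vartheta(\pi)|\le\kappa\delta,\qquad \mathcal S_\eta(\pi')\subset\mathcal S_{\eta+\kappa\delta}(\pi)+\kappa\delta\,\mathbb B,\quad\forall\eta\in[0,1]. \tag{3.1}
$$

*Proof.* Let $\pi\in\Pi^\circ$. Then $\mathcal F(b-\rho\mathbf 1)\ne\emptyset$ for small $\rho>0$. Every $u\in X^*$ of small norm satisfies $u(x)\ge\vartheta(c+u,b)-\lambda$ on the sublevel set at height $\lambda$. That set is therefore bounded, by the uniform boundedness principle.

It remains to derive (3.1) from the two conditions, since (3.1) implies that $\pi\in\Pi^\circ$. Choose $R_0$ with

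$$
L:=\{x\in\mathcal F(b):c(x)\le c(\hat x)+3\}\subset(R_0-2)\mathbb B.
$$

Put $R:=R_0+2$, $\kappa_1:=1+2R_0(1+\|c\|)/\rho$ and $\delta_0:=\min\{\rho,1/(2\kappa_1)\}$.

First, $R_0\mathbb B\subset C'$. Otherwise some $z\in R_0\mathbb B$ and some unit functional $\varphi$ satisfy $\varphi(z)>\sup\varphi(C')$. For $e\in\mathbb S$ with $\varphi(e)>1/2$, this gives $\operatorname{dist}(z+2e,C')>1>\delta$, a contradiction.

Let $F'$ be the feasible set of $\pi'$, and define $H(x):=x+(\delta/\rho)(\hat x-x)$. This map sends $\mathcal F(b)\cap R_0\mathbb B$ into $F'$, and $F'\cap R_0\mathbb B$ into $\mathcal F(b)$. For $x\in R_0\mathbb B$,

$$
\|H(x)-x\|\le\kappa_1\delta,\qquad f'(H(x))\le c(x)+\kappa_1\delta,\qquad c(H(x))\le f'(x)+\kappa_1\delta. \tag{3.2}
$$

The convex set $L':=\{x\in F':f'(x)\le c(\hat x)+2\}$ contains $\hat x$. By (3.2), $H(L'\cap R_0\mathbb B)\subset L$, and so $L'\cap R_0\mathbb B\subset(R_0-1)\mathbb B$. Convexity forces $L'\subset R_0\mathbb B$.

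The two optimal values are the infima over $L$ and $L'$, and $\mathcal S_\eta(\pi')\subset L'$ for $\eta\le1$. Thus (3.2) gives (3.1) with $\kappa:=2\kappa_1$. ∎

**Corollary 1.** *The well-posed problems form a $G_\delta$ subset of $\Pi^\circ$. Let $\pi$ be one of them, with solution $\bar x$, and let convex problems $\pi_n$ converge to $\pi$. Then $\vartheta(\pi_n)\to\vartheta(\pi)$, and $x_n\to\bar x$ whenever $x_n\in\mathcal S_{\eta_n}(\pi_n)$ and $\eta_n\to0$. In particular, $\mathcal F^{opt}$ is closed and upper semicontinuous at $\pi$ relative to the convex problems.*

*Proof.* By (3.1), the set of $\pi\in\Pi^\circ$ such that $\operatorname{diam}\mathcal S_\eta(\pi)<1/n$ for some $\eta>0$ is open. The intersection of these sets consists of the well-posed problems. The other assertions follow directly from (3.1). ∎

## 4. Almost active constraints and sharp solutions

For $x\in\mathcal F(b)$ and $r>0$, consider the closed convex cone

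$$
K_r(b,x):=\{h\in X:\ a_t(h)\le0\ \text{ whenever }\ b_t-a_t(x)\le r\}.
$$

Since $\|A\|\le1$, we have

$$
h\in K_r(b,x),\ \|h\|\le r\ \Longrightarrow\ x+h\in\mathcal F(b). \tag{4.1}
$$

For the same reason, if $x'\in\mathcal F(b')$, then

$$
\|x-x'\|+\|b-b'\|\le r/2\ \Longrightarrow\ K_r(b,x)\subset K_{r/2}(b',x'). \tag{4.2}
$$

The right-hand side $b':=\max\{Ax,\,b-r\mathbf 1\}\in Y$ makes every almost active constraint active at $x$. It satisfies

$$
b-r\mathbf 1\le b'\le b,\qquad x\in\mathcal F(b')\subset x+K_r(b,x). \tag{4.3}
$$

We call a cone $K$ *thin* if $0$ is not in the weak closure of $K\cap\mathbb S$. Equivalently, there is a bounded operator $P:X\to\mathbb R^m$ such that

$$
\|h\|\le|Ph|,\qquad\forall h\in K. \tag{4.4}
$$

**Lemma 2.** *Let $\pi=(c,b)\in\Pi^\circ$ and $x\in\mathcal F(b)$, and suppose that $K_r(b,x)$ is thin. Then there are $\bar x\in\mathcal F(b)$ and $\psi\in X^*$ such that $c(\bar x)\le c(x)$ and $\psi(h)\ge\|h\|$ for all $h\in K_r(b,\bar x)$.*

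*Proof.* Write $K=K_r(b,x)$. By (4.4), the subspace $K\cap(-K)$ has finite dimension. If it is nontrivial, take $h\ne0$ in it with $c(h)\le0$. By Proposition 1 there is a largest $\lambda\ge0$ for which $x_1:=x+\lambda h$ is feasible.

The functionals that define $K$ vanish at $h$, so $K_r(b,x_1)\subset K$. By (4.1) and the maximality of $\lambda$, we have $h\notin K_r(b,x_1)$. The dimension of the lineality space has therefore decreased. After finitely many steps we reach a feasible $\bar x$, with $c(\bar x)\le c(x)$, whose cone $\bar K$ satisfies (4.4) and contains no line. We may assume that $\bar K\neq\{0\}$.

We claim that $0$ is not in the convex hull of the compact set $\operatorname{cl}P(\bar K\cap\mathbb S)$. Otherwise $\sum_{i=1}^k\lambda_ip_i=0$, where $\lambda_i>0$, $p_i=\lim_nPh_i^n$ and $h_i^n\in\bar K\cap\mathbb S$. By (4.4),

$$
\Big\|\lambda_1h_1^n+\sum_{i\ge2}\lambda_ih_i^l\Big\|\to0\qquad\text{as }n,l\to\infty.
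$$

Hence $(h_1^n)_n$ is a Cauchy sequence, and its limit is a unit vector of $\bar K\cap(-\bar K)$. This is impossible.

Some linear form $\ell$ is thus at least $1$ on $P(\bar K\cap\mathbb S)$, and we take $\psi:=\ell\circ P$. ∎

**Theorem 1.** *For a constraint operator on any Banach space, the following statements are equivalent:*

*(i) for all $\pi=(c,b)\in\Pi^\circ$ and $r,\eta>0$, the cone $K_r(b,x)$ is thin for some $x\in\mathcal S_\eta(\pi)$;*

*(ii) the problems with a sharp solution are dense in $\Pi^\circ$;*

*(iii) the well-posed problems form a dense $G_\delta$ subset of $\Pi^\circ$.*

*Proof.* (i) ⇒ (ii). Fix $\pi\in\Pi^\circ$ and $r>0$. Lemma 2 provides $\bar x\in\mathcal S_{r^2}(\pi)$ and $\psi\in X^*$ with $\psi\ge\|\cdot\|$ on $K:=K_r(b,\bar x)$. By (4.1), $c(h)\ge-r\|h\|$ on $K$.

Consequently there is $c_1\in X^*$ with $\|c_1-c\|\le r$ and $c_1\ge0$ on $K$. Otherwise, weak$^*$ separation of the ball of radius $r$ about $c$ from the positive dual cone of $K$ would give $h\in K$ with $c(h)+r\|h\|<0$.

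Take $\tau>0$ with $\tau\|\psi\|\le r$. Put $c':=c_1+\tau\psi$ and $b':=\max\{A\bar x,b-r\mathbf 1\}$. By (4.3), $\bar x$ is a sharp solution of $(c',b')$, and this problem is within $2r$ of $\pi$.

(ii) ⇒ (iii). A problem in $\Pi^\circ$ with a sharp solution is well posed, so Corollary 1 applies.

(iii) ⇒ (i). Take a well-posed $\pi'=(c',b')$ near $\pi$, with solution $x'$. If it is near enough, (3.1) gives $x\in\mathcal S_\eta(\pi)$ with $\|x-x'\|+\|b-b'\|\le r/2$. If $K_r(b,x)$ were not thin, it would contain unit vectors $h_n$ with $c'(h_n)\to0$. By (4.2) and (4.1), $x'+(r/2)h_n$ would be a minimizing sequence of $\pi'$ that does not converge to $x'$. ∎

**Remark 1.** Spaces with the RNP satisfy (i). Indeed, $\mathcal S_\eta(\pi)$ then has an open slice of diameter less than $r$. The slice contains a point $x$ with $c(x)<\vartheta(\pi)+\eta$, and $K_r(b,x)$ is thin by (4.1). In $L_1$ such slices need not exist.

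## 5. Operators into L-embedded spaces

If the cones $K_r(b,x)$ are never thin, one can travel indefinitely through the feasible set by steps that are large in norm and weakly small. The next lemma shows that a fixed multiple of each earlier displacement can still be added or subtracted at every later point of such a path.

**Lemma 3.** *Let $x_0\in\mathcal F(b)$ and $x_k=x_{k-1}+h_k$, where $h_k\in K_r(b,x_{k-1})$ and $\|h_k\|\le r/2$. Let $\lambda\in(0,1]$ satisfy $\lambda\|x_k-x_0\|\le r/2$ for all $k$. Then*

$$
x_l\pm\lambda(x_k-x_0)\in\mathcal F(b),\qquad 0\le k\le l.
$$

*Proof.* All $x_k$ are feasible by (4.1). Fix $t$ and put $s_k:=b_t-a_t(x_k)\ge0$. If $s_{k-1}\le r$, then $s_k\ge s_{k-1}$. If $s_{k-1}>r$, then $s_k>r/2$. Thus $\min\{s_k,r/2\}$ is nondecreasing in $k$.

We must show that $\lambda|a_t(x_k-x_0)|\le s_l$. If $s_l\ge r/2$, this follows from the choice of $\lambda$. Otherwise $s_0\le s_k\le s_l$, and $|a_t(x_k-x_0)|=s_k-s_0\le s_l$. ∎

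**Theorem 2.** *Let $X$ be any Banach space, $Z$ an L-embedded space and $Q:X\to Z$ a bounded operator. Let $V\subset X$ be weakly open, and suppose that $D:=\mathcal F(b)\cap V$ is nonempty and bounded. Then, for all $r,\varepsilon>0$, there are $x\in D$ and a weak neighborhood $W$ of $0$ such that*

$$
\|Qh\|\le\varepsilon,\qquad\forall h\in K_r(b,x)\cap W\cap\mathbb B.
$$

*Proof.* Suppose not, and put $\gamma:=r\varepsilon/2$. By scaling, for every $x\in D$ and every weak neighborhood $W$ of $0$ there is

$$
h\in K_r(b,x)\cap W\quad\text{with}\quad\|h\|\le r/2,\quad\|Qh\|>\gamma. \tag{5.1}
$$

Fix $\lambda\in(0,1]$ with $\lambda\operatorname{diam}D\le r/2$, and set

$$
M:=\sup_{x\in D}\|Qx\|,\qquad\delta:=\lambda\gamma/16.
$$

Choose $x_0\in D$ and $g_0\in Z^*$ with $\|g_0\|\le1$ and $g_0(Qx_0)>M-\delta$. Choose an absolutely convex, weakly open neighborhood $W_0$ of $0$ with $x_0+2W_0\subset V$.

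*Step 1: a path.* We construct $x_k=x_{k-1}+h_k\in D$ as in Lemma 3, and unit functionals $g_k\in Z^*$, $k\ge1$. Writing $u_k:=Qx_k$, we require

$$
x_k\in x_0+W_0,\qquad g_0(u_k)>M-\delta,\qquad g_j(u_k)>\gamma/4\quad(1\le j\le k), \tag{5.2}
$$

$$
g_k(u_i)=0\qquad(0\le i<k). \tag{5.3}
$$

Suppose that the construction has reached $k-1$, and let $G:=\operatorname{span}\{u_0,\dots,u_{k-1}\}$. Take finitely many unit functionals $\varphi_i\in Z^*$ with $\max_i|\varphi_i(y)|\ge\frac34\|y\|$ on $G$. The conditions (5.2) met by $x_{k-1}$ are weakly open. By (5.1) we can therefore choose $h_k$ so that $x_k$ meets them too and $|\varphi_i(Qh_k)|<\gamma/6$ for all $i$. By (4.1), $x_k\in D$.

We have $\operatorname{dist}(Qh_k,G)\ge\gamma/3$. Indeed, if $y\in G$ and $\|Qh_k-y\|<\gamma/3$, then $\|y\|>2\gamma/3$. Some $i$ then has $|\varphi_i(y)|>\gamma/2$, which gives $|\varphi_i(Qh_k)|>\gamma/6$, a contradiction.

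The Hahn–Banach theorem now provides a unit functional $g_k$ that vanishes on $G$ and has $g_k(u_k)=g_k(Qh_k)\ge\gamma/3$. This completes the induction.

*Step 2: a singular part.* Let $\xi\in Z^{**}$ be a weak$^*$ cluster point of $(u_k)$. Write $\xi=u+u_s$ as in (2.1). By (5.2),

$$
\|u\|+\|u_s\|=\|\xi\|\ge M-\delta. \tag{5.4}
$$

Let $g$ be a weak$^*$ cluster point of $(g_j)$. By (5.3), $g$ vanishes at every $u_i$, so $\xi(g)=0$. By (5.2), $\xi(g_j)\ge\gamma/4$ for $j\ge1$. Hence

$$
2\|u_s\|\ge u_s(g_j-g)\ge\gamma/4-(g_j-g)(u).
$$

The last term is arbitrarily close to $0$ for suitable $j$. Therefore

$$
\|u_s\|\ge\gamma/8. \tag{5.5}
$$

*Step 3: two passages to the limit.* For $k\le l$, the points $x_l\pm\lambda(x_k-x_0)$ are feasible by Lemma 3. They lie in $x_0+2W_0$, and hence in $D$. Thus

$$
\|u_l\pm\lambda(u_k-u_0)\|\le M.
$$

Closed balls of $Z^{**}$ are weak$^*$ closed. With $k$ fixed, we may therefore replace $u_l$ by $\xi$. By (2.1),

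$$
\|u\pm\lambda(u_k-u_0)\|\le M-\|u_s\|,\qquad\forall k.
$$

Next we replace $u_k$ by $\xi$ and use (2.1) again:

$$
\|u\pm\lambda(u-u_0)\|+\lambda\|u_s\|\le M-\|u_s\|.
$$

Averaging over the two signs, and using (5.4) and (5.5), we obtain

$$
M\ge\|u\|+\|u_s\|+\lambda\|u_s\|\ge M-\delta+\lambda\gamma/8>M.
$$

This contradiction proves the theorem. ∎

**Corollary 2.** *Under the assumptions of Theorem 2, for all $r,\varepsilon>0$ there are $b'\in Y$ and a weakly open $V'\subset V$ such that $b-r\mathbf 1\le b'\le b$, the set $D':=\mathcal F(b')\cap V'$ is nonempty, and $\operatorname{diam}Q(D')\le\varepsilon$.*

*Proof.* Take $d>\operatorname{diam}D$. Apply Theorem 2 with $\varepsilon/(2d)$ to obtain $x$ and $W$, with $W$ weakly open. Define $b'$ as in (4.3), and put $V':=V\cap(x+dW)$. Then $x\in D'\subset D$. For $y\in D'$ we have $(y-x)/d\in K_r(b,x)\cap W\cap\mathbb B$, so $\|Qy-Qx\|\le\varepsilon/2$. ∎

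## 6. Generic well-posedness

If $X$ is L-embedded, Theorem 2 with $Q$ the identity and $\varepsilon=1/2$ already gives condition (i) of Theorem 1. Iterating Corollary 2, with summable changes of the right-hand side, covers more spaces.

**Theorem 3.** *Suppose that every separable closed subspace of $X$ is isomorphic to a subspace of a separable Banach space that semi-embeds into an L-embedded space. Then $X$ has GWP. Moreover, for every constraint operator on $X$, the problems with a sharp solution are dense in $\Pi^\circ$.*

*Proof.* We prove the following assertion.

(∗) If $V$ is weakly open, $D=\mathcal F(b)\cap V$ is nonempty and bounded, and $r>0$, then $K_r(b,x)$ is thin for some $x\in D$.

With $V=\{x:c(x)<\vartheta(\pi)+\eta\}$, this gives condition (i) of Theorem 1.

*The separable case.* Let $i:X\to E$ be a bounded operator with $\|x\|\le\|ix\|$, where $E$ is separable. Let $J:E\to Z$ be a semi-embedding into an L-embedded space, and put $Q:=Ji$. Suppose that (∗) fails.

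Consider any nonempty set $D'=\mathcal F(b')\cap V'$, with $V'\subset V$ weakly open and $b-\frac r2\mathbf 1\le b'\le b$. We claim that

$$
\operatorname{diam}D'\ge r/2. \tag{6.1}
$$

Take $x\in D'\subset D$. Since $K_r(b,x)$ is not thin, it contains a vector $h$ with $\|h\|=r/2$ and $x+h\in V'$. If $b_t-a_t(x)\le r$, then $a_t(x+h)\le a_t(x)\le b'_t$. Otherwise $a_t(x+h)<b_t-r/2\le b'_t$. Thus $x+h\in D'$, which proves (6.1).

Cover $E$ by closed balls $B_1,B_2,\dots$ of radius $r/5$. Each $J(B_n)$ is closed and convex. Starting from $b^0=b$ and $V_0=V$, we construct nonempty sets $D_n=\mathcal F(b^n)\cap V_n$, with $V_n\subset V_{n-1}$ weakly open, such that

$$
b^{n-1}-2^{-n-1}r\mathbf 1\le b^n\le b^{n-1},\qquad\operatorname{diam}Q(D_n)\le\frac1n,\qquad\operatorname{cl}Q(D_n)\cap J(B_n)=\emptyset.
$$

Given $D_{n-1}$, inequality (6.1) provides $x\in D_{n-1}$ with $ix\notin B_n$. Since $J$ is injective, $Qx\notin J(B_n)$. Choose $g\in Z^*$ and $\alpha\in\mathbb R$ with

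$$
g(Qx)>\alpha>\sup g(J(B_n)).
$$

Corollary 2, applied to $b^{n-1}$ and $V_{n-1}\cap\{g\circ Q>\alpha\}$, yields $D_n$.

The closed sets $\operatorname{cl}Q(D_n)$ decrease and their diameters tend to $0$, so they have a common point $z$. Since $i(D)$ is bounded and $J$ is a semi-embedding, $z\in J(E)$. But $z$ belongs to no $J(B_n)$, a contradiction.

*The general case.* Suppose that (∗) fails for $D$ and $r$. By Kaplansky's theorem, for each $x\in D$ there is a countable set $N(x)\subset K_r(b,x)\cap\mathbb S$ with $0$ in its weak closure. For each $y\in X$ with $\operatorname{dist}(y,D)<r/4$, fix $x(y)\in D$ with $\|x(y)-y\|<r/4$.

Let $X_1$ be the span of a point of $D$. Given a separable subspace $X_n$, choose a countable dense subset $\Delta_n$ of it. Let $X_{n+1}$ be the closed span of $X_n$ and of the sets $N(x(y))$, for those $y\in\Delta_n$ at which $x(y)$ is defined. Put $X_\infty:=\operatorname{cl}\bigcup_nX_n$.

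Every $x\in D\cap X_\infty$ is at distance less than $r/4$ from some $y\in\bigcup_n\Delta_n$. By (4.2), the cone $K_{r/2}(b,x)\cap X_\infty$ contains $N(x(y))$, so it is not thin. This contradicts the separable case for the restriction of $A$ to $X_\infty$. ∎

**Corollary 3.** *The conclusions of Theorem 3 hold for the following spaces and for all their closed subspaces:*

*(a) L-embedded spaces, among them $L_1(\mu)$, spaces of finite measures, preduals of von Neumann algebras and $L_1/H_0^1$;*

*(b) $W^{1,1}(\Omega)$ and $BV(\Omega)$, for $\Omega\subset\mathbb R^n$ open;*

*(c) Banach lattices that contain no copy of $c_0$;*

*(d) Bochner spaces $L_1(\mu;G)$ with $G$ reflexive.*

*Proof.* The hypothesis of Theorem 3 passes to closed subspaces. An isometric inclusion is a semi-embedding, which gives (a). The spaces in (b) embed into finite products of spaces of measures. A separable subspace of a Banach lattice lies in a separable closed sublattice, so Lemma 1 gives (c).

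For (d), we may assume that $\mu$ is a probability and that $L_1(\mu)$ and $G$ are separable. Take an injective bounded operator $j:G\to\ell_2$. By reflexivity it maps closed balls onto closed sets.

Suppose that $\|f_n\|\le1$ and $j\circ f_n\to g$ in $L_1(\mu;\ell_2)$. We may also assume convergence almost everywhere. Then $g(\omega)=j(f(\omega))$ with $\|f(\omega)\|\le\liminf_n\|f_n(\omega)\|$ almost everywhere. Preimages of closed balls under $f$ are measurable, so $f$ is measurable, and $\|f\|\le1$ by Fatou's lemma.

Hence $f\mapsto j\circ f$ is a semi-embedding. Finally, $L_1(\mu;\ell_2)$ embeds isometrically into an $L_1$-space by means of independent Gaussian variables. ∎

## 7. Generic solvability in Banach lattices

**Proposition 2.** *If a Banach space $X$ contains a copy of $c_0$, there are a constraint operator on $X$ and a nonempty open set $U\subset\Pi^\circ$ in which the solvable problems are of first category.*

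*Proof.* Let $(e_n)$ be equivalent to the unit vector basis of $c_0$, with closed span $N\subset X$. Extend the coordinate functionals to $e_n^*\in X^*$ with $\|e_n^*\|\le M$. As constraint functionals take all $\pm e_n^*$ and all $\varphi\in N^\perp$ with $\|\varphi\|\le4M$. Let $Y=\ell_\infty(T)$ and

$$
U:=\{(c,b):\|b-\mathbf 1\|<1/2\}.
$$

For a problem in $U$, every feasible $x$ satisfies $\sup_n|e_n^*(x)|\le3/2$ and $\operatorname{dist}(x,N)\le3/(8M)$. It is thus within $1/(2M)$ of an element of $N$ whose coordinates are at most $2$ in modulus. The feasible set is therefore bounded. It also contains $0$, so $U\subset\Pi^\circ$.

Moreover,

$$
\limsup_n|e_n^*(x)|\le M\operatorname{dist}(x,N)\le3/8.
$$

Hence $x\pm e_n/10$ is feasible for all large $n$. If $x$ is optimal, then $c(e_n)=0$ for those $n$. The solvable problems in $U$ thus lie in a countable union of closed hyperplanes. ∎

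**Theorem 4.** *For a Banach lattice $X$, the following statements are equivalent:*

*(i) $X$ contains no isomorphic copy of $c_0$;*

*(ii) for every constraint operator, the problems with a sharp solution are dense in $\Pi^\circ$;*

*(iii) $X$ has GWP;*

*(iv) for every constraint operator, the solvable problems are residual in $\Pi^\circ$.*

*In this case, for every constraint operator and every $\pi$ in a dense $G_\delta$ subset of $\Pi^\circ$, the set $\mathcal F^{opt}(\pi)$ is a singleton. Relative to the convex problems, $\vartheta$ is continuous at such $\pi$, and $\mathcal F^{opt}$ is closed and upper semicontinuous there.*

*Proof.* Corollary 3(c) gives (i) ⇒ (ii), and Theorem 1 gives (ii) ⇒ (iii). Well-posed problems are solvable, so (iii) ⇒ (iv). Proposition 2 and Baire's theorem give (iv) ⇒ (i). The final assertions follow from Corollary 1. ∎

## 8. The role of the hypotheses

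The first example shows that the right-hand side cannot be kept fixed or restricted to constant shifts. It also shows that the uniform bound on the constraint functionals is needed.

**Example 1.** Let $X=L_1[0,1]$, and let the $a_t$ be the measurable functions with values $\pm1$. For $\beta>0$, the set $\mathcal F(\beta\mathbf 1)=\beta\mathbb B$ has no extreme point. Hence no problem $(c,\beta\mathbf 1)$ is well posed, although each is a limit of problems with sharp solutions. In particular, the conclusion of Theorem 3 is lost if the system is replaced by the single convex constraint $\sup_ta_t(x)\le\beta$ given by its marginal function.

Next, consider the constraint $\int x\le1$ together with the unbounded family $-n\int_Ex\le1$, where $n\in\mathbb N$ and $E$ is measurable. After a uniform perturbation of the right-hand side of size less than $1$, the feasible set is $\{x\ge0:\int x\le\beta\}$ for some $\beta>0$. Its only extreme point is $0$. Thus no objective near $x\mapsto-\int x$ has a unique minimizer.

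For lattices, condition (i) of Theorem 4 means weak sequential completeness. In general Banach spaces this condition does not suffice.

**Example 2.** *There is a separable, weakly sequentially complete Banach space without GWP.*

*Construction.* Let $H_n$ be the space of sequences of elements of $\ell_2$ that vanish after the $n$th term. We use its Hilbert pairing to regard its elements as functionals, and order $\ell_2$ coordinatewise. Fix $y_n\in H_n$ so that $\{y_n:n\ge1\}$ contains a dense subset of every $H_m$.

Let $\Phi_1$ be the unit ball of $H_1$. Given $\Phi_n\subset H_n$, put

$$
\|x\|:=\sup_{\varphi\in\Phi_n}\varphi(x),\qquad x\in H_n.
$$

Set $z_n:=y_n$ if $\|y_n\|\le2$, and $z_n:=0$ otherwise. Let $\Phi_{n+1}$ consist of the pairs $(\varphi,\zeta)$, with $\varphi\in\Phi_n$ and $\zeta$ in the unit ball of $\ell_2$, such that

$$
\varphi(z_n)>\tfrac12\ \Longrightarrow\ \zeta\le0,\qquad\qquad\varphi(z_n)<-\tfrac12\ \Longrightarrow\ \zeta\ge0. \tag{8.1}
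$$

These sets are symmetric, and $\zeta=0$ is always allowed. Hence the definitions of $\|\cdot\|$ are consistent, and the coordinate projections $P_n$ onto $H_n$ are contractive. Taking $\varphi=0$ shows that each coordinate block is isometric to $\ell_2$. It follows that $\|\cdot\|$ is equivalent to the Hilbert norm on each $H_n$.

Let $X$ be the completion of $\bigcup_nH_n$. The points $z_n$ are dense in $2\mathbb B$.

*Failure of GWP.* Take $T:=\bigcup_n\Phi_n$, $Y=\ell_\infty(T)$ and $a_\varphi:=\varphi$. If $\|b-\mathbf 1\|<1/8$, then $0\in\mathcal F(b)\subset\frac98\mathbb B$. Thus $(c,b)\in\Pi^\circ$ for every $c$.

Given $x\in\mathcal F(b)$, choose $n$ with $\|x-z_n\|<1/8$. Let $h_i$ be $1/8$ times the $i$th unit vector of block $n+1$. If $\varphi(z_n)>1/2$, then $\varphi(h_i)\le0$ by (8.1). Otherwise $\varphi(x+h_i)\le3/4<b_\varphi$. Hence $x+h_i\in\mathcal F(b)$ for all $i$.

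The sequence $(h_i)$ is weakly null and $\|h_i\|=1/8$. Therefore no problem in this open set is well posed.

*An extension property.* Let $m<n$, $\varphi\in\Phi_m$ and $y\in H_n$. We claim that $\varphi$ has extensions $\varphi',\varphi''\in\Phi_n$ with

$$
\varphi'(y)-\varphi''(y)\ge\tfrac15\|y-P_my\|. \tag{8.2}
$$

Choose $\psi\in\Phi_n$ with $\psi(y-P_my)\ge\frac45\|y-P_my\|$, and put $\tau:=\frac14(\psi-\psi\circ P_m)$. Then $|\tau(z_k)|\le1$ for every $k$. We extend block by block so that $\varphi'-\varphi''=\tau$.

Suppose this has been done on the first $k$ blocks, where $m\le k<n$. The numbers $\varphi'(z_k)$ and $\varphi''(z_k)$ differ by at most $1$. So either both are at least $-1/2$, or both are at most $1/2$. In the first case, take as next blocks $-(\tau_{k+1})^-$ and $-(\tau_{k+1})^+$, respectively. In the second, take $(\tau_{k+1})^+$ and $(\tau_{k+1})^-$. In both cases (8.1) holds and the difference is $\tau_{k+1}$. This proves (8.2).

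*Weak sequential completeness.* Let $(w_j)$ be weakly Cauchy. After adding a norm-null sequence, we may assume that each $w_j$ is finitely supported. We claim that

$$
\lim_m\ \sup_j\|w_j-P_mw_j\|=0. \tag{8.3}
$$

Otherwise, after passing to a subsequence, there are $\eta>0$ and $m_0<m_1<\cdots$ such that $w_j\in H_{m_j}$ and $\|w_j-P_{m_{j-1}}w_j\|>\eta$. By (8.2) we can choose successive extensions $\varphi^j\in\Phi_{m_j}$ with

$$
|\varphi^j(w_j)-\varphi^{j-1}(w_{j-1})|\ge\eta/10,\qquad j\ge2.
$$

Together they define a functional of norm at most $1$ on $X$ whose values along $(w_j)$ do not converge. This contradiction proves (8.3).

Each $H_m$ is reflexive, so $(P_mw_j)_j$ has a weak limit $p_m$. By (8.3), the sequence $(p_m)$ is norm Cauchy, and its limit is the weak limit of $(w_j)$.

**Remark 2.** Theorem 1 is an exact criterion in every Banach space. Outside the lattices, we do not know whether GWP coincides with a previously studied isomorphic property.
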